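\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbf K}
\newcommand{\Err}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Between the Nearest Center and the Average:\\ Optimal Coresets for Fault-Tolerant $k$-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-means a point pays its squared distance to the nearest center, and coresets must grow with $k$. If the point pays the average over all $k$ centers, the coreset size does not depend on $k$. We determine what happens in between, when a point pays for its $r$ nearest centers. In Euclidean space of unrestricted dimension, the optimal size of an $\eps$-coreset is
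\[
\tilde\Theta\Big(\frac{k}{r\eps^2}\cdot\min\Big\{\sqrt k,\ \frac kr,\ \frac1{\eps^2}\Big\}\Big)\qquad\text{for all }1\le r\le k.
\]
We obtain the corresponding formula for every power $z\ge1$ of the distance. The size decreases with $r$, but it can exceed that of ordinary clustering with $k/r$ centers by a polynomial factor.

The upper bound is attained, up to factors polylogarithmic in the input size, by every Hermitian determinantal sampler with a prescribed diagonal. For bounded, non-degenerate data in fixed dimension $d$, a projection kernel gives size $\tilde O(\eps^{-2d/(d+2)})$, with constants that depend on $k$ only through $k/r$.
\end{abstract}

\section{Introduction}

A coreset is a small weighted subset of the data on which every candidate solution costs what it costs on the whole data, up to a factor $1\pm\eps$. The best understood case is Euclidean $(k,z)$-clustering, where each point pays the $z$-th power of its distance to the nearest of $k$ centers. After a long line of work \cite{CSS21,CLSS22,CLSSS22,HLW24}, recently completed by Hu, Huang, Li and Xu \cite{HHLX26}, the optimal size is known to be $\tilde\Theta(k\eps^{-2}\min\{\eps^{-z},k^{z/(z+2)}\})$.

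Chakraborty, Mukherjee, Revankar and Tran \cite{CMRT26} use determinantal point processes (DPPs) to obtain coresets of size about $(k/\eps^2)^{d/(d+1)}$ for well-behaved data in fixed dimension $d$. In an appendix they consider a second objective, in which a point pays its \emph{average} squared distance to all $k$ centers. They observe that $k$ then disappears from the bound.

These two objectives are the ends of one family. For a multiset $C$ of $k$ centers, let $d_1(x)\le\dots\le d_k(x)$ be the distances from $x$ to the centers, and put
\begin{equation}\label{eq:obj}
f_{C,r}(x)=\frac1r\sum_{j=1}^r d_j(x)^z,\qquad 1\le r\le k.
\end{equation}
This is the objective of \emph{fault-tolerant} clustering \cite{SS08}. For $z=2$ it is also the squared distance to a measure used in geometric inference \cite{CCM11}. The best coreset bound that we know of for general $r$ is $\tilde O(k^2\eps^{-2z}(k+\eps^{-2}))$, due to Huang, Li, Lu and Wu \cite{HLLW25}, whose construction also handles capacities. It does not improve as $r$ grows.

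So how does the dependence on $k$ disappear between $r=1$ and $r=k$? Stacking the centers $r$ at a time recovers ordinary clustering with $\lfloor k/r\rfloor$ centers, and one might guess that this is the whole answer. It is not.

\medskip\noindent\textbf{Our Contribution.}
We determine the optimal size for all parameters. Write $\kappa=k/r$ and
\begin{equation}\label{eq:mstar}
G(R)=\min\{R^z,\ \kappa R^{z-2},\ kR^{-2}\},\qquad
m^*(\eps)=\frac1{\eps^2}\Big(1+(\kappa-1)\max_{1\le R\le1/\eps}G(R)\Big).
\end{equation}

\begin{theorem}[Informal; see Corollary~\ref{cor:size} and Theorem~\ref{thm:lower}]\label{thm:main}
Fix $z\ge1$. For all $1\le r\le k$, the worst-case size of an $\eps$-coreset for \eqref{eq:obj}, over Euclidean datasets of any size and dimension, is $m^*(\eps)$ up to a factor polylogarithmic in $\kappa/\eps$. For $1\le z\le2$ this is
\[
\tilde\Theta\Big(\frac{k}{r\eps^2}\cdot\min\big\{k^{z/(z+2)},\ (k/r)^{z/2},\ \eps^{-z}\big\}\Big).
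\]
\end{theorem}

The cases $r=1$ and $r=k$ reduce to the known bounds for ordinary clustering. To see what happens between them, take $z=2$ and $\eps\le k^{-1/4}$. The size is then $k^{3/2}/(r\eps^2)$ for $r\le\sqrt k$ and $k^2/(r^2\eps^2)$ for $r\ge\sqrt k$. At the transition it exceeds the size for ordinary $(k/r)$-means by a factor $k^{1/4}$. When $r$ is a constant fraction of $k$, the size is $\tilde O(\eps^{-2})$, with not even a logarithm of $k$. We also show that the fixed-dimension gain of \cite{CMRT26} holds for the whole family, with $k/r$ in place of $k$ (Theorem~\ref{thm:fixed}).

The source of the extra hardness is that a cluster can be \emph{almost} served. It may have $(1-\eta)r$ centers nearby and obtain the remaining $\eta r$ from far away. This is cheap when $\eta$ is small, so many clusters can be in this state at once, and the far centers can occupy $\kappa/\eta$ locations rather than $\kappa$. Our lower bound adds such deficits to the point configuration of \cite{HLW24,HHLX26}.

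The upper bound shows that nothing worse can happen. As in \cite{CSS21,CLSS22,CLSSS22,BCPSS24}, we compare each point with an anchor, apply chaining, and trade the number of badly served clusters against the cost. A net that records all $k$ centers is too large here. We instead write the cost in dual form, as \cite{PSSW26} do for capacity constraints, and \emph{subsample the centers}. We keep many centers at low precision and few at high precision. This is a multilevel, one-sided form of Maurey's empirical method \cite{Pis81}.

\section{Preliminaries}

\noindent\textbf{Notations.}
We write $|x|$ for the Euclidean norm, $|\nu|$ for the mass of a measure, and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $z$ unless stated otherwise. A dataset is a set $P\subset\R^d$ of $n$ points with weights $\mu_x>0$, and $L(f)=\sum_{x\in P}\mu_xf(x)$.

\medskip\noindent\textbf{Fault-Tolerant Clustering and Coresets.}
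For a finitely supported measure $\nu$, a price function $\omega$ and a demand $0<\beta\le|\nu|$, let
\begin{equation}\label{eq:dual}
Q(\omega,\nu,\beta)=\min_{0\le\pi\le\nu,\ |\pi|=\beta}\int\omega\,d\pi
=\max_{s\in\R}\Big\{\beta s-\int(s-\omega)_+\,d\nu\Big\}.
\end{equation}
The identity is standard \cite{RU00}. It holds because $\int\omega\,d\pi=\beta s-\int(s-\omega)\,d\pi$. Both optima are attained when $\pi$ takes the cheapest mass and $s$ is the largest price paid.

For real $\kappa\ge1$, let $\Lambda(\kappa,r)$ be the set of finitely supported measures $\lambda$ on $\R^d$ with $1\le|\lambda|\le\kappa$ whose atoms have masses in $\frac1r\mathbb N$. We put $k=\kappa r$. We allow $r=k=\infty$, which means that the masses are unrestricted. Define
\[
f_\lambda(x)=Q(|x-\cdot|^z,\lambda,1),\qquad
\tau_\lambda(x)=\min\big\{t:\lambda(\{c:|x-c|\le t\})\ge1\big\}.
\]
Both $\tau_\lambda$ and $f_\lambda^{1/z}$ are $1$-Lipschitz, the latter by Minkowski's inequality. For $\lambda=\frac1r\sum_{c\in C}\delta_c$ we have $f_\lambda=f_{C,r}$.

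\begin{definition}[Coreset]
A subset $S\subseteq P$ with weights $w\ge0$ is an \emph{$\eps$-coreset} for a class of nonnegative functions if $|\sum_{x\in S}w(x)f(x)-L(f)|\le\eps L(f)$ for all $f$ in the class. A coreset for $\Lambda(\kappa,r)$ is one for the corresponding functions $f_\lambda$.
\end{definition}

By continuity, requiring the $k$ centers in \eqref{eq:obj} to be distinct would give the same notion. Since $G(1)=1$ and $G(tR)\le t^zG(R)$ for $t\ge1$,
\begin{equation}\label{eq:scale}
m^*(\eps)\ge\kappa/\eps^2,\qquad m^*(\eps/t)\le t^{z+2}m^*(\eps)\quad(t\ge1).
\end{equation}

\noindent\textbf{Determinantal samplers.}
A Hermitian matrix $0\preceq\K\preceq\mathrm{Id}$ indexed by $P$ defines a DPP, a random set $S$ with $\mathbb P(T\subseteq S)=\det\K_T$. Diagonal kernels give independent sampling. As in \cite{BGST24,CMRT26}, a sampled point gets weight $\mu_x/\K_{xx}$. We write
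\[
L_S(f)=\sum_{x\in S}\frac{\mu_xf(x)}{\K_{xx}},\qquad \Err(f)=L_S(f)-L(f).
\]

\section{Coreset Construction}

\subsection{A general guarantee for determinantal samplers}

We start with a chaining bound in the form that we need. Let $\mathcal V$ be a family of pairs $(I,v)$, where $I\subseteq P$ and $v\in[-1,1]^I$. We extend $v$ by zero. A \emph{$\gamma$-partition} of $\mathcal V$ is a partition in each class of which $I$ is constant and the vectors $v$ are within $\gamma$ of each other in $\ell_\infty$. For $q\in\R_{\ge0}^P$, put $q(I)=\sum_{x\in I}q_x$ and
\[
X_q(v)=\sum_{x\in P}\Big(\frac{\one[x\in S]}{\K_{xx}}-1\Big)q_xv_x.
\]

\begin{theorem}\label{thm:chain}
Let $\K$ have positive diagonal with $\K_{xx}\ge\min\{1,q_x\}$, and let $b\ge1$ and $0<\eps<1$. Suppose that $\mathcal V$ has a $\gamma$-partition with at most $\exp(b/\gamma^2)$ classes for every $\gamma\in[\eps/2,1]$. With probability at least $1-e^{-b}$, for all $(I,v)\in\mathcal V$ and all $\theta\in[\eps,1]$,
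\[
|X_q(v)|\lesssim\log(2/\eps)\,\big(\theta\,q(I)+b/\theta\big).
\]
\end{theorem}

\begin{proof}
For $u\in\R^P$,
\[
\mathbb E\exp\sum_{x\in S}u_x=\det\big(\mathrm{Id}+\K^{1/2}\operatorname{diag}(e^{u}-1)\K^{1/2}\big)\le\exp\sum_x\K_{xx}(e^{u_x}-1).
\]
Points with $\K_{xx}=1$ contribute nothing to $X_q$, and all other points have $q_x\le\K_{xx}$. So a fixed $v\in[-1,1]^I$ satisfies $\log\mathbb Ee^{sX_q(v)}\le q(I)(e^{|s|}-1-|s|)$, which gives
\begin{equation}\label{eq:bern}
\mathbb P\big(|X_q(v)|>\sqrt{2q(I)t}+t\big)\le2e^{-t}.
\end{equation}

Let $v^0=0$, and for $j\ge1$ let $v^j$ be a fixed representative of the class of $v$ in the $2^{-j}$-partition. The increment $v^j-v^{j-1}$ has norm at most $3\cdot2^{-j}$, and there are at most $\exp(2b4^j)$ possibilities for it and its domain. Apply \eqref{eq:bern} to each rescaled increment with $t=4b4^j$, and to each of the at most $e^{4b}$ vectors $\one_I$ with $t=8b$. With probability at least $1-e^{-b}$, we get in all cases
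\[
|X_q(v^j-v^{j-1})|\lesssim\sqrt{b\,q(I)}+2^jb,\qquad |X_q(\one_I)|\lesssim q(I)+b.
\]
Sum up to the first $j\ge1$ with $2^{-j}\le\theta$. The remainder satisfies $|X_q(v-v^j)|\le\theta(2q(I)+X_q(\one_I))$. Finally, $\sqrt{b\,q(I)}\le\theta q(I)+b/\theta$.
\end{proof}

\subsection{Euclidean fault-tolerant clustering}

We may assume $n>2\kappa$. Let $A$ be a constant-factor approximate solution of \emph{ordinary} $(\lfloor2\kappa\rfloor,z)$-clustering on $P$, which can be found in polynomial time \cite{GT08}. We call its points \emph{anchors}. Let $a_x$ be an anchor nearest to $x$, let $P_a=\{x:a_x=a\}$, and let $M_a=\mu(P_a)$. Anchors with empty clusters are discarded. Put $\Delta=\sum_x\mu_x|x-a_x|^z>0$. Let $\rho_x$ be the least integer power of two with
\[
\rho_x^z\ge|x-a_x|^z+\frac{\Delta}{\kappa M_{a_x}},\qquad\text{and set}\qquad p_x=\frac{m\mu_x\rho_x^z}{\Delta}
\]
for a parameter $m$. Then $L(\rho^z)\lesssim\Delta$, so $\sum_xp_x\lesssim m$.

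\begin{theorem}[DPP coreset bound]\label{thm:upper}
There is a constant $C_z$ with the following property. Let $0<\eps\le1/8$ and $m\ge C_z\,m^*(\eps)\log^{C_z}(n/\eps)$. Let $S$ be drawn from any Hermitian DPP with $\K_{xx}\ge\min\{1,p_x\}$ for all $x$. Then $S$ is an $\eps$-coreset for $\Lambda(\kappa,r)$ with probability at least $1-1/n$.
\end{theorem}

We use three lemmas, proved in Appendix~\ref{app:lemmas}. The first compares $\Delta$ with the cost. The second describes one center with few bits. The third does the same for a weighted sum over many centers.

\begin{lemma}\label{lem:anchor}
For $\lambda\in\Lambda(\kappa,r)$, define $T\ge1$ by $T\Delta=\Delta+\sum_aM_af_\lambda(a)$. Then $T\Delta\lesssim L(f_\lambda)$.
\end{lemma}

\begin{lemma}\label{lem:one}
For $0<\gamma\le1$, every $c\in\R^d$ can be given a description of $O(\gamma^{-2}\log\frac n{\eps\gamma})$ bits with the following property. Let $c,c'$ have the same description, and let $x\in P$, $a=a_x$ and $\rho=\rho_x$. Then either both $|a-c|$ and $|a-c'|$ are at least $4\rho/(\eps\gamma)$, or both of the following hold:
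\begin{itemize}
\item[(i)] $\big||y-c|-|y-c'|\big|\lesssim\gamma(\rho+|a-c|)$ for $y\in\{x,a\}$;
\item[(ii)] $|\langle x-a,c-c'\rangle|\lesssim\gamma\rho(\rho+|a-c|)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Subsampling the centers]\label{lem:mix}
Let $J$ be a finite set, $\Phi\subseteq[0,1]^J$, $b,M\ge1$, and $\delta=2^{-H}$ with $H\ge1$ an integer. Suppose that $\Phi$ has a $2^{-i}$-net in $\ell_\infty$ of size at most $\exp(b4^i)$ for $1\le i\le H$. Then there is $\mathcal W\subset\R^J$ with $\log|\mathcal W|\lesssim Mb\,\delta^{-2}H^3\log(4H|J|)$ such that, for every finitely supported measure $\nu$ on $\Phi$ with $|\nu|\le M$, some $W\in\mathcal W$ satisfies
\[
\int(\phi_j-4\delta)_+\,d\nu(\phi)-\delta\ \le\ W_j\ \le\ \int\phi_j\,d\nu(\phi)+\delta\qquad\text{for all }j\in J.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $U\lessapprox V$ for $U\lesssim V\log^{O(1)}(n/\eps)$. We show that $m\ge m^*(\eps)$ implies $|\Err(f_\lambda)|\lessapprox\eps T\Delta$ for all $\lambda$. The theorem then follows from Lemma~\ref{lem:anchor} and \eqref{eq:scale}, after dividing $\eps$ by a polylogarithmic factor.

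Say that a family has \emph{complexity $b$} if, for every $\gamma\in(0,1]$, it has a $\gamma$-partition whose classes can be named with $O(b\gamma^{-2}\log^{O(1)}\frac n{\eps\gamma})$ bits. It is enough to check this for small $\gamma$ and with accuracy $O(\gamma)$. For such a family and any $q\le p$, Theorem~\ref{thm:chain} gives
\begin{equation}\label{eq:use}
|X_q(v)|\lessapprox\theta q(I)+b/\theta\qquad(\eps\le\theta\le1),
\end{equation}
with failure probability at most any prescribed constant power of $\eps/n$. We apply this to $O(n\log^2(1/\eps))$ families, none of which depends on $S$. So all the applications hold together with probability at least $1-1/n$. Note that $\Err(\rho^zv)=\frac\Delta mX_p(v)$.

\medskip\noindent\emph{Step 1: sums of single-center costs.}
A \emph{band} of an anchor $a$ is a set $\{x\in P_a:\rho_x\in U\}$, where $U$ is an interval. There are $O(n^2)$ bands. Consider the pairs $(I,v)$ in which $I$ is a band of $a$ and either $v\equiv1$ or
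\[
v_x=\frac{2^{1-z}|x-c|^z}{\rho_x^z+|a-c|^z}\in[0,1]\qquad\text{for some }c\in\R^d.
\]
This family has complexity $1$ by Lemma~\ref{lem:one}. Indeed, in the first alternative of the lemma both values of $v_x$ are $2^{1-z}+O(\gamma)$, and in the second they differ by $O(\gamma)$ by (i).

Let $\Delta_a=L(\rho^z\one_{P_a})\ge\Delta/\kappa$. Apply \eqref{eq:use} with $\theta=\eps$, once for $q=p$ and once for $q_x=m\mu_x/(\kappa M_{a_x})\le p_x$. Since $m\ge\kappa/\eps^2$, we get $|\Err(\rho^zv)|\lessapprox\eps\Delta_a$ and $|\Err(v)|\lessapprox\eps M_a$. In particular,
\begin{equation}\label{eq:mass}
L_S(\rho^z)\lessapprox\Delta,\qquad L_S(\one_{P_a})\lessapprox M_a.
\end{equation}
Call $g$ \emph{simple} if $g(x)=t+\int|x-c|^z\,d\pi(c)$ with $t\ge0$, $\pi\ge0$ and $|\pi|\le1$. By linearity, for every simple $g$ and every band $I$ of $a$,
\begin{equation}\label{eq:simple}
|\Err(g\one_I)|\lessapprox\eps\big(\Delta_a+M_ag(a)\big).
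\end{equation}

\noindent\emph{Step 2: splitting the cost.}
Fix $\lambda$, and write $f=f_\lambda$ and $\tau=\tau_\lambda$. Let $R$ range over the powers of two in $[8,1/\eps]$. Partition $P$ into
\[
I_0=\{x:\tau(a_x)<8\rho_x\},\qquad I_R=\{x:R\rho_x\le\tau(a_x)<2R\rho_x\},
\]
and the remaining set $I_\infty$, on which $\rho_x<\eps\tau(a_x)$. Each part meets each $P_a$ in a band. On each of these bands we will write $f=g+h$, with $g$ simple and $g(a)\le f(a)$. By \eqref{eq:simple}, the functions $g$ contribute total error $\lessapprox\eps T\Delta$, so only the remainders $h$ will need further work.

On $I_0$, take $g=0$.

On $I_\infty\cap P_a$, take $g(x)=\int|x-c|^z\,d\pi_a(c)$, where $\pi_y$ is an optimal measure for $f(y)$. Both $\pi_x$ and $\pi_a$ agree with $\lambda$ where $|a-c|<\tau(a)-2\rho_x$, and both vanish where $|a-c|>\tau(a)+2\rho_x$. So they put the same mass $\xi$ in the shell between. On this shell $|x-c|^z=(1+O(\eps))\tau(a)^z$, and $\xi\tau(a)^z\lesssim f(a)$. Hence $|h(x)|\lesssim\eps f(a)$. By \eqref{eq:mass}, $|\Err(h\one_{I_\infty})|\lessapprox\eps T\Delta$.

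On a nonempty $I_R\cap P_a$, all points have the same radius $\rho=\rho_a$, since radii are powers of two. Let $\sigma=\sigma_a=\lfloor\tau(a)/\rho\rfloor\in[R,2R)$. Define a cutoff and three numbers by
\begin{gather*}
\chi_a(c)=\min\big\{1,(|a-c|/\rho-\sigma+3)_+\big\},\qquad t_a=((\sigma-4)\rho)^z,\\
\beta_a=1-\int(1-\chi_a)\,d\lambda,\qquad \eta_a=1-\lambda(\chi_a=0).
\end{gather*}
Let $x$ be any point with $|x-a|\le\rho$. Then $(\sigma-1)\rho\le\tau(x)\le(\sigma+2)\rho$. A center with $\chi_a(c)<1$ has $|x-c|<\tau(x)$, so $\pi_x$ uses it fully. Therefore $f(x)=g(x)+h(x)$, where
\[
g(x)=\beta_at_a+\int(1-\chi_a(c))|x-c|^z\,d\lambda(c),\qquad
h(x)=Q\big(|x-\cdot|^z-t_a,\ \chi_a\lambda,\ \beta_a\big).
\]
We call $\eta_a$ the \emph{deficit} of $a$. Since $\lambda(\chi_a<1)<1$,
\begin{equation}\label{eq:deficit}
0<\beta_a\le\eta_a,\qquad \lambda(0<\chi_a<1)\le\eta_a,\qquad \eta_a\ge1/r,\qquad f(a)\ge\eta_a(R\rho/2)^z.
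\end{equation}
Put $w=6z(3R)^{z-1}$ and $s_a=((\sigma+2)^z-(\sigma-4)^z)/w\le1$. The prices in $h(x)$ are nonnegative where $\chi_a>0$, and the largest price paid is at most $s_aw\rho^z$. So $0\le h(x)\le\eta_aw\rho^z$. Taking $x=a$ gives $g(a)\le f(a)$, as required.

For each power of two $\eta\le1$, let $I_{R,\eta}=\{x\in I_R:\eta/2<\eta_{a_x}\le\eta\}$. If $\eta<\eps^z$, then $h\lesssim\eps\rho^z$ on this set. By \eqref{eq:mass}, all such sets together contribute error $\lessapprox\eps\Delta$. It remains to treat $I_0$ and the $O(\log^2(1/\eps))$ sets $I_{R,\eta}$ with $\eta\ge\eps^z$.

\medskip\noindent\emph{Step 3: the complexity of the remainders.}
Fix $R$, $\eta$ and an integer $1\le N\le2\kappa$. Consider all $\lambda$ for which $I=I_{R,\eta}$ meets exactly $N$ clusters, and put $v_x=h(x)/(\eta w\rho_x^z)\in[0,1]$ on $I$. We claim that these pairs $(I,v)$ form a family of complexity
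\begin{equation}\label{eq:b}
b=\Big(1+\frac{\kappa-1}\eta\Big)\min\{N,R^2\}.
\end{equation}

Let $\delta=2^{-H}$ be the target accuracy. First record the $N$ anchors, their values $\rho_a$ and $\sigma_a$, and numbers $\hat\beta_a$ within $\delta$ of $\beta_a/\eta\le1$. This takes $O(\kappa\log\frac n{\eps\delta})$ bits, which is affordable as $b\ge\kappa$. It determines $I$ and the cutoffs. For $x\in I$, with $a=a_x$ and $\rho=\rho_x$, set
\[
\omega_x(c)=\frac{|x-c|^z-t_a}{w\rho^z},\qquad
\phi_{x,s}(c)=\chi_a(c)(s-\omega_x(c))_+,\qquad
F_x(s)=\frac1\eta\int\phi_{x,s}\,d\lambda.
\]
By \eqref{eq:dual},
\begin{equation}\label{eq:v}
v_x=\max_{s\in\R}\big\{(\beta_a/\eta)s-F_x(s)\big\},\quad\text{and the maximum is attained in }[0,s_a].
\end{equation}
Let $J$ be the set of pairs $(x,s)$ with $x\in I$ and $s\in\delta\mathbb Z\cap[0,s_{a_x}]$. Each center $c$ gives a vector $\phi(c)\in[0,1]^J$.

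These vectors have complexity $\min\{N,R^2\}$. To see this, note that $\phi_{x,s}(c)\ne0$ forces $|a-c|$ and $|x-c|$ into $[R\rho/2,3R\rho]$. This excludes the first alternative of Lemma~\ref{lem:one}. It suffices to describe $c$ so that, in this case, both distances are determined up to $O(\gamma\rho)$, because then $\chi_a$, $\omega_x$ and $\phi_{x,s}$ are determined up to $O(\gamma)$. There are two ways to do it.
\begin{itemize}
\item Apply Lemma~\ref{lem:one}(i) with accuracy $\gamma/R$. This gives complexity $R^2$.
\item Apply Lemma~\ref{lem:one} with accuracy $\gamma$, and also record $\min\{|a-c|/\rho_a,4R\}$ up to $\gamma$ for each of the $N$ anchors. By (ii), the number $|x-c|^2=|a-c|^2+|x-a|^2-2\langle x-a,c-a\rangle$ is determined up to $O(\gamma R\rho^2)$. As $|x-c|\ge R\rho/2$, this determines $|x-c|$ up to $O(\gamma\rho)$. This gives complexity $N$.
\end{itemize}

Next, the centers with $\phi(c)\ne0$ have mass at most $3(\kappa-1+\eta)$. This is clear if $\kappa\ge2$. If $\kappa<2$, then $N\le3$ and $\lambda(\chi_a>0)\le\kappa-1+\eta$ for each of the $N$ anchors. Apply Lemma~\ref{lem:mix} to the image under $\phi$ of $\lambda/\eta$, restricted to these centers, with $M=3(1+(\kappa-1)/\eta)$. Record the resulting vector $W$. The number of bits is within the budget \eqref{eq:b}.

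Where $\chi_a\in\{0,1\}$ we have $(\phi_{x,s}-4\delta)_+=\phi_{x,s-4\delta}$. Elsewhere we have $(\phi_{x,s}-4\delta)_+\ge\phi_{x,s-4\delta}-4\delta$, and by \eqref{eq:deficit} those centers have mass at most $\eta$. Thus
\[
F_x(s-4\delta)-5\delta\le W_{x,s}\le F_x(s)+\delta .
\]
Let $\hat v_x=\max_{s:(x,s)\in J}\{\hat\beta_as-W_{x,s}\}$. The left inequality and \eqref{eq:v} give $\hat v_x\le v_x+10\delta$. The right inequality, at the maximizer of \eqref{eq:v} rounded down, gives $\hat v_x\ge v_x-3\delta$, since $F_x$ is nondecreasing. So the recorded data determine $v$ up to $O(\delta)$, and the claim follows.

The same argument applies to $I_0$, with $v_x=f(x)/(9\rho_x)^z$ and $\omega_x(c)=|x-c|^z/(9\rho_x)^z$, and with $\chi_a\equiv1$ and $\eta=\beta_a=s_a=1$. The set $I_0$ is recorded by one band per anchor. Now $\phi_{x,s}(c)\ne0$ forces $|a-c|\le10\rho_x$, so the vectors $\phi(c)$ have complexity $1$ by Lemma~\ref{lem:one}(i). Taking $M=\kappa$, we find that the pairs $(I_0,v)$ have complexity $\kappa$.

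\medskip\noindent\emph{Step 4: summing the errors.}
On $I_0$, \eqref{eq:use} with $\theta=\eps$ gives error $\lessapprox\frac\Delta m(\eps m+\kappa/\eps)\lesssim\eps\Delta$.

On $I=I_{R,\eta}$, the last inequality of \eqref{eq:deficit} gives $\eta R^z\sum_aM_a\rho_a^z\lesssim T\Delta$, where the sum is over the $N$ anchors. Each term $M_a\rho_a^z$ is at least $\Delta/\kappa$. Hence
\[
\eta R^z\,p(I)\lesssim mT,\qquad N\eta R^z\lesssim\kappa T .
\]
Since $\eta\ge1/r$, we get $N\lesssim kT/R^z$. Together with $N\le2\kappa$, this gives $R^{z-2}\min\{N,R^2\}\lesssim T\,G(R)$. Now use \eqref{eq:use} with $\theta=\eps R$ and the complexity \eqref{eq:b}:
\begin{align*}
|\Err(h\one_I)|=\frac{\eta w\Delta}m|X_p(v)|
&\lessapprox\frac\Delta m\Big(\eps\eta R^zp(I)+\frac{(\eta+\kappa-1)R^{z-2}\min\{N,R^2\}}\eps\Big)\\
&\lesssim\eps T\Delta+\frac{T\Delta}{m\eps}\big(\kappa+(\kappa-1)G(R)\big)\ \lesssim\ \eps T\Delta .
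\end{align*}
The last step uses $m\ge m^*(\eps)$. Summing over $R$ and $\eta$ completes the proof.
\end{proof}

The logarithms of $n$ are removed by iterated size reduction, as in \cite{BJKW21}.

\begin{corollary}[Coreset size]\label{cor:size}
For $0<\eps\le1/8$, every Euclidean dataset has an $\eps$-coreset for $\Lambda(\kappa,r)$ of size $O(m^*(\eps)\log^{O(1)}(\kappa/\eps))$. A randomized polynomial-time algorithm finds one with probability at least $2/3$.
\end{corollary}

\begin{proof}
Use the diagonal kernel $\K_{xx}=\min\{1,p_x\}$. By Chernoff's bound, $|S|=O(m)$ except with probability $1/n$. Let $n_0=C\,m^*(\eps)^3$ for a large constant $C$. While the current weighted set has $n\ge n_0$ points, replace it by an $(\eps/\log n)$-coreset from Theorem~\ref{thm:upper}. By \eqref{eq:scale}, the new size is $O(m^*(\eps)\log^{O(1)}n)\le\sqrt n$. So $\log n$ at least halves in each round, and the errors sum to at most $2\eps/\log n_0\le\eps/4$. Unless the set is already small enough, finish with one round at accuracy $\eps/4$, and note that $\log n_0\lesssim\log(\kappa/\eps)$. The errors compose to at most $\eps$, and the failure probabilities sum to less than $1/3$.
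\end{proof}

\subsection{Fixed dimension}

Theorem~\ref{thm:upper} uses only the diagonal of $\K$. In the bounded, low-dimensional setting of \cite{CMRT26}, repulsion between the sampled points gives a further gain. The proof is in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Let $P\subset[0,1]^d$ have total weight $1$, and let $m\ge\max\{8,\kappa\}$. There is a projection DPP with $O_d(m)$ points, depending only on the data and on $m$, such that
\[
\mathbb E\sup_\lambda|\Err(f_\lambda)|\le C_{d,z}\sqrt\kappa\;m^{-1/2-1/d}\log^2m .
\]
The supremum is over all $\lambda\in\Lambda(\kappa,\infty)$ supported in $[0,1]^d$.
\end{theorem}

\paragraph{Discussion.}
\begin{remark}[Comparison with \cite{CMRT26}]
Suppose that $L(f_\lambda)\ge c_0$ for all these $\lambda$, as in assumption (B.1) of \cite{CMRT26}. Theorem~\ref{thm:fixed} then gives $\eps$-coresets of size $\tilde O\big((\kappa/(c_0\eps)^2)^{d/(d+2)}\big)$. This covers both objectives of that paper and all those between them. Necessarily $c_0=O_{d,z}(\kappa^{-z/d})$, so the bound is not sublinear in $\kappa$. The rate $m^{-1/2-1/d}$ for one function is that of stratified sampling \cite{Hab66}, which \cite{TGBG26} study as a DPP. What is new is uniformity over arbitrarily many centers. We do not claim that this exponent is optimal.
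\end{remark}

\begin{remark}[Harmonic clustering]
In harmonic clustering \cite{BSS18}, a point pays $\sum_{j\le k}d_j(x)^z/j$. Let $r_0=\lfloor k^\eps\rfloor$ and replace $1/j$ by $\min\{1/j,1/r_0\}$. This lowers the cost of $x$ by at most $d_{r_0}(x)^z\ln r_0$ and leaves at least $d_{r_0}(x)^z\ln(k/r_0)$. The new cost is a nonnegative combination of the $f_{C,r}$ with $r\ge r_0$. Corollary~\ref{cor:size} for $\Lambda(k/r_0,\infty)$ therefore gives an $O(\eps)$-coreset of size $\tilde O(k^{1-\eps}\eps^{-z-2})$. For fixed $\eps$ this is sublinear in $k$.
\end{remark}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For every $z\ge1$ there is $\eps_z>0$ with the following property. For all integers $1\le r\le k$ and all $0<\eps\le\eps_z$, some Euclidean dataset with unit weights has no $\eps$-coreset for \eqref{eq:obj} of size below $\Omega(m^*(\eps)/\log^4(1/\eps))$. This holds even if the coreset weights may be negative.
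\end{theorem}

The product form of the dataset, the subtraction of opposite queries and the use of a fourth moment follow \cite{HHLX26}, which builds on \cite{HLW24}. The new ingredient is the family of queries, which takes only $j$ of the $r$ centers away from each of many clusters.

\begin{proof}
We first recall the bound $\Omega(\eps^{-2})$ \cite{CLSS22}. Let $e_0,\dots,e_n$ be orthonormal and $P=\{e_1,\dots,e_n\}$. Suppose that a coreset omits a set $O$ of at least $n/2$ points. Place all $k$ centers at $e_0$, or all at $|O|^{-1/2}\sum_{x\in O}x$. The two coreset costs are equal. The true costs are $O(n)$ and differ by $\Omega(\sqrt n)$. This is impossible if $n$ is a small multiple of $\eps^{-2}$.

It remains to obtain the second term of \eqref{eq:mstar}. For $R^z\ge k$ we have $G(R)=kR^{-2}$, which decreases. Also, dividing $R$ by a constant loses at most a constant factor in $G$. So it suffices to fix $R\ge1$ with $R^z\le k$ and $\eps R\le\eps_z$, and prove the bound $\Omega((\kappa-1)G(R)\eps^{-2}/\log^4(1/\eps))$.

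\medskip\noindent\emph{Parameters.} Put
\begin{gather*}
n_1=\max\Big\{1,\Big\lfloor\frac k{2r}\Big\rfloor\Big\},\qquad
B=\min\Big\{n_1,\Big\lceil\frac k{R^z}\Big\rceil\Big\},\qquad
j=\min\Big\{r,\Big\lceil\frac k{BR^z}\Big\rceil\Big\},\\
B'=\min\{B,\lfloor R^2\rfloor\},\qquad
D=\frac{k-rn_1}{j\lceil B/B'\rceil},\qquad n_2=\lfloor D\rfloor .
\end{gather*}
Then $k/4\le rn_1\le k$ and $k/(4R^z)\le jB\le3k/R^z$. For the lower bound on $jB$, note that $j<\lceil k/(BR^z)\rceil$ forces $j=r$ and $B=n_1$. Moreover $k-rn_1\ge(k-r)/2$ and $B'R^{z-2}\asymp G(R)$. It follows that
\begin{equation}\label{eq:count}
n_1D\gtrsim(\kappa-1)B'R^z\asymp(\kappa-1)G(R)R^2 .
\end{equation}
If $r\le k/2$, then $j\lceil B/B'\rceil\le rn_1\le k/2$, so $D\ge1$. Thus $D<1$ implies $n_1=1$ and $(\kappa-1)G(R)\lesssim1$, and then the bound $\Omega(\eps^{-2})$ suffices. So assume $D\ge1$, which gives $n_2\ge D/2$.

\medskip\noindent\emph{The dataset.}
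Let $n_3\ge1$ be chosen later, and let $p=\lceil3\log_2n_3\rceil+1$. Choose $Y\subset\{\pm1\}^p$ of size $n_3$ such that $y_1+y_2=y_3+y_4$ in $Y$ implies $\{y_1,y_2\}=\{y_3,y_4\}$. A greedy choice works, since each step excludes at most $n_3^3<2^p$ vectors. Take orthonormal vectors $e_0,e_1,\dots,e_{n_1},e'_1,\dots,e'_{n_2}$, all orthogonal to $\R^p$. The dataset consists of the $n=n_1n_2n_3$ points
\[
x_{i\ell y}=Re_i+e'_\ell+y/\sqrt p,\qquad 1\le i\le n_1,\quad1\le\ell\le n_2,\quad y\in Y.
\]
Fix an $\eps$-coreset. Let $\zeta_{i\ell}(y)$ be the coreset weight of $x_{i\ell y}$ minus $1$, so that omitted points have $\zeta=-1$. Define a seminorm on functions $\varphi:Y\to\mathbb C$ by
\[
\|\varphi\|_*=\sum_{i,\ell}\Big|\sum_{y\in Y}\zeta_{i\ell}(y)\varphi(y)\Big|.
\]

\noindent\emph{The queries.}
Fix $u\in[-1,1]^p$ and $|b|\le1/2$, and put $s_u(y)=\langle y,u\rangle/(4p)\in[-\frac14,\frac14]$. Let $\alpha\le1/3$ be a small positive constant depending on $z$. For $E\subseteq\{1,\dots,n_1\}$ with $|E|\le B'$, define
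\[
c(E,\ell)=\alpha\Big(\sum_{i\in E}e_i+Re'_\ell+\frac{Ru}{4\sqrt p}\Big)+\xi e_0 ,
\]
with $\xi$ chosen so that $|c(E,\ell)|^2=R^2/2+2\alpha R(2+b)$. This is possible because $B'\le R^2$. With $H=\frac32R^2+2$,
\begin{equation}\label{eq:dist}
|x_{i\ell'y}-c(E,\ell)|^2=H-2\alpha R\big(\one[i\in E]+\one[\ell=\ell']-2+s_u(y)-b\big).
\end{equation}
This always exceeds $2$, and it exceeds $H$ unless $i\in E$ and $\ell=\ell'$. The squared distance from $x_{i\ell y}$ to $Re_i$ is $2$, to $c_0=Re_0/\sqrt2$ it is $H$, and to any other $Re_{i'}$ it exceeds $H$.

Split the indices $i$ into $\lceil n_1/B\rceil$ nonempty batches of size at most $B$. Fix one batch and split it into at most $\lceil B/B'\rceil$ groups of size at most $B'$. Mark an arbitrary set of pairs $(i,\ell)$ with $i$ in the batch. The query consists of
\begin{itemize}
\item $r$ copies of $Re_i$ for each $i$ outside the batch, and $r-j$ copies for each $i$ in it;
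\item $j$ copies of $c_0$;
\item for each group and each $\ell$, $j$ copies of $c(E,\ell)$, where $E$ is the set of $i$ in the group for which $(i,\ell)$ is marked.
\end{itemize}
This uses at most $rn_1+jn_2\lceil B/B'\rceil\le k$ centers. Put the others far away. Points outside the batch cost $2^{z/2}$. By \eqref{eq:dist}, a point $x_{i\ell y}$ in the batch costs
\[
\frac{r-j}r\,2^{z/2}+\frac jr\Big(H^{z/2}-\one[(i,\ell)\text{ marked}]\cdot z\alpha RH^{z/2-1}\,\psi(s_u(y)-b)\Big),
\]
where
\[
\psi(t)=\frac{H^{z/2}-(H-2\alpha Rt_+)^{z/2}}{z\alpha RH^{z/2-1}} .
\]
The total cost is $O\big(n(1+jBR^z/(rn_1))\big)=O(n)$.

Now mark the pairs with $\sum_y\zeta_{i\ell}(y)\psi(s_u(y)-b)>0$, and in a second query mark the complementary pairs. Subtracting the two coreset errors gives
\[
\frac jrR^{z-1}\sum_{i\in\text{batch}}\sum_\ell\Big|\sum_y\zeta_{i\ell}(y)\psi(s_u(y)-b)\Big|\lesssim\eps n .
\]
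Sum over the batches and use $jBR^z\asymp rn_1$. We obtain
\begin{equation}\label{eq:psi}
\|\psi(s_u-b)\|_*\lesssim\eps Rn\qquad\text{for all }u\in[-1,1]^p,\ |b|\le1/2 .
\end{equation}

\noindent\emph{From queries to characters.}
On $[0,1]$ the derivative $\psi'(t)=(1-2\alpha Rt/H)^{z/2-1}$ is monotone. Since $2R\le H$, we can choose $\alpha$ so that $\int_0^1|\psi''|\le1/2$. For $t\le1$,
\[
\psi(t)=t_++\int_0^1\psi''(t')(t-t')_+\,dt'.
\]
Let $\Theta=\sup_{b\ge-1/2}\|(s_u-b)_+\|_*$, and note that $(s_u-b)_+=0$ for $b>1/2$. The identity and \eqref{eq:psi} give $\Theta\le O(\eps Rn)+\Theta/2$, so $\Theta\lesssim\eps Rn$.

On $[-\frac14,\frac14]$ we have $1=4(s+\frac12)_+-4(s+\frac14)_+$, and every smooth $\varphi$ satisfies
\[
\varphi(s)=\varphi(-\tfrac14)+\varphi'(-\tfrac14)(s+\tfrac14)_++\int_{-1/4}^{1/4}\varphi''(b)(s-b)_+\,db .
\]
Taking $\varphi(s)=e^{4\pi\mathrm ips}$ yields
\begin{equation}\label{eq:char}
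\big\|e^{\pi\mathrm i\langle\cdot,u\rangle}\big\|_*\lesssim p^2\eps Rn\qquad\text{for all }u\in[-1,1]^p .
\end{equation}

Let $u$ be uniform, and put $Z=\sum_y\zeta_{i\ell}(y)e^{\pi\mathrm i\langle y,u\rangle}$. Then $\mathbb E|Z|^2=\|\zeta_{i\ell}\|_2^2$, and the choice of $Y$ gives $\mathbb E|Z|^4\le2\|\zeta_{i\ell}\|_2^4$. By H\"older's inequality, $\mathbb E|Z|\ge\|\zeta_{i\ell}\|_2/\sqrt2\ge\|\zeta_{i\ell}\|_1/\sqrt{2n_3}$. If the coreset omits at least $n/2$ points, then $\sum_{i,\ell}\|\zeta_{i\ell}\|_1\ge n/2$. Averaging \eqref{eq:char} over $u$ then gives $1\lesssim p^2\eps R\sqrt{n_3}$.

This is false for $n_3=\lfloor c\,(\eps R)^{-2}\log^{-4}(1/(\eps R))\rfloor$ with $c$ a small constant, and $n_3\ge1$ once $\eps_z$ is small enough. So the coreset has more than $n/2$ points. By \eqref{eq:count}, $n\gtrsim(\kappa-1)G(R)\eps^{-2}/\log^4(1/\eps)$.
\end{proof}

For $z\le2$, the first term of $G$ increases and the other two do not. Hence $\max_RG(R)=\min\{1/\eps,\sqrt\kappa,k^{1/(z+2)}\}^z$, which gives the closed form in Theorem~\ref{thm:main}.

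\begin{remark}[Fractional solutions]
The measures in $\Lambda(\kappa,\infty)$ are the fractional openings in the standard linear relaxation of clustering with $\kappa$ centers. Letting $r\to\infty$ shows that preserving all their $\kappa$-means costs takes $\tilde\Theta(\min\{\kappa^2\eps^{-2},\kappa\eps^{-4}\})$ points. Integral solutions need only $\tilde\Theta(\min\{\kappa^{3/2}\eps^{-2},\kappa\eps^{-4}\})$.
\end{remark}

\section{Conclusion and Future Work}

We have determined, up to polylogarithmic factors, the Euclidean coreset size for the cost of the $r$ nearest centers, for every $r$ from $1$ to $k$. The size is bounded in terms of $k/r$ and $\eps$, but its order depends on $k$ as well, because clusters can be partly served.

Two questions remain. The first is the optimal size for an arbitrary nonincreasing sequence of weights on $d_1(x)^z,\dots,d_k(x)^z$. The second is the best exponent of $1/\eps$ in fixed dimension, uniformly in $r$, for which Theorem~\ref{thm:fixed} gives only an upper bound.

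\appendix

\section{Technical results related to Theorem~\ref{thm:upper}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:anchor}}
We use the filtering argument of \cite{LV92}. By Markov's inequality, the closed ball of radius $(2f_\lambda(x))^{1/z}$ around $x\in P$ has $\lambda$-mass at least $1/2$. Go through these balls in order of increasing radius, and keep each one that is disjoint from those already kept. At most $\lfloor2\kappa\rfloor$ balls are kept, and every $x$ is within $2(2f_\lambda(x))^{1/z}$ of the center of one of them. Since $A$ is a constant-factor approximation, $\Delta\lesssim L(f_\lambda)$. Finally, sum the inequality $f_\lambda(a_x)\le2^{z-1}(f_\lambda(x)+|x-a_x|^z)$ with weights $\mu_x$. \qed

\subsection{Proof of Lemma~\ref{lem:one}}
Let $Y=P\cup A$, and let $y_0\in Y$ be nearest to $c$. Write $c=y_0+Du$ with $D\ge0$ and $|u|=1$. The description has three parts. The first is $y_0$. The second is the largest number $\tilde D\le D$ of the form $j\gamma\rho_x$ with $x\in P$ and $0\le j\le\lceil4/(\eps\gamma^2)\rceil$. The third is a vector $\hat u$ with
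\[
|\langle y-y',u-\hat u\rangle|\le\gamma|y-y'|\qquad\text{for all }y,y'\in Y .
\]
We find $\hat u$ by the perceptron argument of \cite{Zha02}. Start from $\hat u=0$. While some pair violates the condition, add $\pm\gamma(y-y')/|y-y'|$ to $\hat u$, with the sign of the violation. Each step lowers $|u-\hat u|^2$ by more than $\gamma^2$. So there are at most $\gamma^{-2}$ steps, and each takes $O(\log n)$ bits to record.

Let $c'=y_0+D'u'$ have the same description, and fix $x$. If $\tilde D\ge4\rho/(\eps\gamma)$, the first alternative holds. Otherwise $\tilde c=y_0+\tilde Du$ and $\tilde c'=y_0+\tilde Du'$ are within $\gamma\rho$ of $c$ and $c'$ respectively. Every $y\in Y$ has $|y-\tilde c|\ge|y-c|-(D-\tilde D)\ge\tilde D$, and hence $|y-y_0|\le2|y-\tilde c|$. Therefore
\[
\big||y-\tilde c|^2-|y-\tilde c'|^2\big|=2\tilde D\,|\langle y-y_0,u-u'\rangle|\le8\gamma|y-\tilde c|^2 .
\]
It follows that $\big||y-\tilde c|-|y-\tilde c'|\big|\le8\gamma|y-\tilde c|$, which gives (i). For (ii), we have $|\langle x-a,c-c'\rangle|\le2\gamma\rho^2+2\gamma\rho\tilde D$ and $\tilde D\le|a-c|$. \qed

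\subsection{Proof of Lemma~\ref{lem:mix}}
Let $\gamma_i=2^{-i}$. For $\phi\in\Phi$, let $u^i$ be a point of the $i$-th net within $\gamma_i$ of $\phi$. Define, coordinatewise,
\[
\phi^0=0,\qquad \phi^i=(u^i-5\gamma_i)_+\quad(0<i<H),\qquad \phi^H=(u^H-2\delta)\one[u^H\ge3\delta].
\]
Then $\phi-6\gamma_i\le\phi^i\le\phi$, so $\|\phi^i-\phi^{i-1}\|_\infty\le12\gamma_i$. Let $E_j=\{\phi:u^H_j\ge3\delta\}$. Outside $E_j$ we have $\phi_j<4\delta$, so $\phi^i_j=0$ for \emph{every} $i$. This is the reason for rounding downwards. Checking inside and outside $E_j$ separately, we also get
\[
(\phi_j-4\delta)_+\le\phi_j^H-\delta\one_{E_j}(\phi),\qquad \phi^H_j+\delta\one_{E_j}(\phi)\le\phi_j .
\]
So it suffices to find $W$ with $|W_j-\int\phi_j^H\,d\nu|\le\delta(1+\nu(E_j))$ for all $j$.

Pad $\nu$ to mass exactly $M$ with a dummy element that has all $\phi^i=0$ and lies in no $E_j$. Put $t=\ln(4H|J|)$ and $N_i=\lceil100Mt(H\gamma_i/\delta)^2\rceil$. For each $1\le i\le H$, draw $N_i$ independent samples from $\nu/M$. Let $W^i$ be $M$ times the sample mean of $\phi^i-\phi^{i-1}$. By Bernstein's inequality, except with probability $2e^{-t}$,
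\begin{align*}
\Big|W^i_j-\int(\phi^i_j-\phi^{i-1}_j)\,d\nu\Big|
&\le12\gamma_i\Big(\sqrt{\frac{2\nu(E_j)Mt}{N_i}}+\frac{Mt}{N_i}\Big)\\
&\le\frac\delta H\Big(1.2\sqrt{2\nu(E_j)}+0.12\Big)\le\frac\delta H\big(1+\nu(E_j)\big).
\end{align*}
With probability at least $1/2$ this holds for all $i$ and $j$, and then $W=\sum_iW^i$ is as required.

Let $\mathcal W$ be the set of all vectors that can arise in this way. A sample at level $i$ enters only through $u^i$ and $u^{i-1}$, so it takes $O(b4^i)$ bits to record. Hence $\log|\mathcal W|\lesssim\sum_iN_ib4^i\lesssim Mb\,\delta^{-2}H^3t$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Constants here depend on $d$ and $z$. Cut $[0,1]^d$ into cubes of side $h=1/\lceil m^{1/d}\rceil$. Within each cube, group the points greedily into strata that are singletons or have weight at most $2/m$, using $O(m)$ strata in all. Let $\K_{xy}=\sqrt{\mu_x\mu_y}/\mu(B)$ if $x$ and $y$ lie in the same stratum $B$, and let $\K_{xy}=0$ otherwise. This projection DPP picks one point from each stratum, independently.

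Let $\|f\|_{\rm osc}$ be the largest oscillation of $f$ on a stratum. We always have $|\Err(f)|\le\|f\|_{\rm osc}$. By Hoeffding's inequality, $\Err(f)$ is subgaussian with variance proxy $O(\|f\|_{\rm osc}^2/m)$. Every $f_\lambda$ is $O(1)$-Lipschitz on the cube, so $\|f_\lambda\|_{\rm osc}\lesssim h$.

We claim that, for $1/m\le\gamma\le1$, the class $\{f_\lambda\}$ has an $O(\gamma h)$-net in $\|\cdot\|_{\rm osc}$ whose size has logarithm $O(\kappa\gamma^{-2}\log^2m)$. Given the claim, Dudley's entropy bound yields the theorem:
\[
\mathbb E\sup_\lambda|\Err(f_\lambda)|\lesssim\frac hm+\frac h{\sqrt m}\int_{1/m}^1\frac{\sqrt\kappa\log m}\gamma\,d\gamma\lesssim\sqrt\kappa\,m^{-1/2-1/d}\log^2m .
\]

To prove the claim, put $q=\ln m\ge2$ and $N=\lceil\kappa q/\gamma^2\rceil$. Draw $N$ independent centers from $\lambda/|\lambda|$, give each mass $|\lambda|/N$, and call the result $\lambda'$. Fix a point $x$ of the cube that is not an atom of $\lambda$ and lies on no bisector of two atoms. List the mass of $\lambda$ in order of distance from $x$ as $c(t)$, $0\le t\le|\lambda|$. Let $V(t)$ be the gradient of $|\cdot-c(t)|^z$ at $x$, so that $|V|\lesssim1$ and $\nabla f_\lambda(x)=\int_0^1V(t)\,dt$.

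The measure $\lambda'$ has the law of the image under $c(\cdot)$ of $\nu=\frac{|\lambda|}N\sum_i\delta_{U_i}$, where the $U_i$ are independent and uniform on $[0,|\lambda|]$. Then $\nabla f_{\lambda'}(x)$ is the integral of $V$ over the leftmost unit of mass of $\nu$. Therefore
\[
|\nabla f_{\lambda'}(x)-\nabla f_\lambda(x)|\lesssim\Big|\int_{[0,1]}V\,d\nu-\int_0^1V\,dt\Big|+\big|\nu([0,1])-1\big| .
\]
Both terms are norms of centered sums of independent variables of size $O(\kappa/N)$, with total variance $O(\kappa/N)$. By Bernstein's inequality, their $L^q$ norms are $O(\sqrt{\kappa q/N}+\kappa q/N)=O(\gamma)$.

Let $F=f_{\lambda'}-f_\lambda$. Integrating along a segment and using Minkowski's inequality gives $\|F(x)-F(y)\|_{L^q}\lesssim\gamma|x-y|$ for generic $x,y$, and by continuity for all $x,y$. A grid of mesh $h/m$ has $m^{O(1)}$ pairs of points at distance $O(h)$. The expected maximum of $|F(x)-F(y)|$ over these pairs is at most $m^{O(1)/q}\cdot O(\gamma h)=O(\gamma h)$. Since $F$ is $O(1)$-Lipschitz, some outcome has $\|F\|_{\rm osc}\lesssim\gamma h$.

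Finally, round the $N$ centers of this outcome to the grid, and round their total mass up to a multiple of $h/m$. This changes $f_{\lambda'}$ by $O(h/m)$ everywhere on the cube. Since $\kappa\le m$, it leaves $\exp(O(N\log m))$ possible functions, which proves the claim. \qed

\end{document}
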